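# GEOMETRIC NONLINEARITY DOUBLES THE BOUND ON THE STROKE GAIN OF PLANAR FLEXTENSIONAL ACTUATORS AT SMALL VOLTAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flextensional piezoelectric actuators are usually designed in linearized elasticity, because the strains of the ceramic are small. We examine what is lost in this way. The metal part is a plane isotropic hyperelastic body, while the ceramic and the output spring remain linear. Holes, which may depend on the design voltage, are cut in a simply connected interior window. In the linear model no design increases the stroke per unit voltage by more than an explicit number $g$. Assuming that the direct and adjoint strains are linearly independent in the window, we prove that the sharp bound for asymptotic energy minimizers of the nonlinear model is $2g$ as the voltage tends to zero. It is approached with holes of vanishing total area, along continuous paths of deformations with uniformly small displacement gradients. Under the same kind of independence assumption, we also find all limits of the rescaled Steklov–Poincaré energy observed through finitely many boundary functionals. They are exactly the functions that lie between the energies of the emptied and the solid body and differ from the latter by a concave function.

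**Key words.** piezoelectric actuator, topology design, finite elasticity, linearization, Steklov–Poincaré operator, optimal bounds

**AMS subject classifications.** 49J45, 49Q10, 74B20, 74F15, 74P15

## 1. Introduction

A flextensional actuator is a piezoceramic bonded to a metal structure, which amplifies and redirects its motion. Amigo, Giusti, Novotny, Silva, and Sokołowski [1] optimize the layout of the metal in the plane. Their objective is the stroke, that is, the displacement of an output boundary working against a spring. They obtain its topological derivative from an expansion of the Steklov–Poincaré operator, and they observe flexible hinges in the computed designs. Their model is linear. We ask how large the stroke can be when the linearization is dropped but the voltage remains arbitrarily small.

Existing linearization theorems suggest that nothing can be gained. Finite elasticity converges to the linear theory on a fixed body [5]. Linearization also commutes with periodic homogenization of nondegenerate materials [15], and it holds for variable voids under a surface and curvature penalization [8]. Within the linear theory, the attainable responses have been studied in depth. Camar-Eddine and Seppecher [4] found the closure of the three-dimensional elasticity functionals when arbitrary stiffnesses are available. Milton, Briane, and Harutyunyan [13] used thin walls to release selected modes of a porous solid. This led to the characterization of the attainable stress–strain pairs [14], and the full G-closure of a solid with voids is reported in [3]. No linear design, however elaborate, can exceed the bound in Theorem 2.1(i) below.

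On the other hand, engineers know that nonlinear transmissions extract more work from a ceramic. To fix ideas, let a ceramic with stiffness $K$ and free stroke $\delta$ drive a spring $k$, so that the energy is
$$\tfrac12K(\delta-x)^2+\tfrac12ky^2 .$$
An ideal lever $x=ry$ gives at most $y=\frac12\delta\sqrt{K/k}$. Comparison with the state $x=y=0$ only requires $y\le\delta\sqrt{K/k}$. The idea of exploiting this gap by a variable leverage is not ours; see the linkage of Lesieutre et al. [11] and the buckling actuators of Neal and Asada [16]. Numerical evidence for the importance of nonlinear kinematics in topology design is given in [9, 17]. To our knowledge, the optimal value has not been determined for a monolithic elastic body, whose links have finite stiffness, whose hinges store energy, and whose parts may not overlap.

We determine this value in the small-voltage limit, for the model of section 2 and under the independence assumption (2.7). The best gain over the solid actuator is exactly twice the linear bound (Theorem 2.1). In particular, linearization and topology optimization do not commute. We also characterize all limiting boundary energies with finitely many ports (Theorem 2.2). These need be neither quadratic nor convex. The designs depend on the voltage, the holes are true voids, and the states are asymptotic global minimizers of the energy.

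The upper bound follows from a semiconcavity estimate that rests on isotropy and noninterpenetration. The construction uses thin closed chains of toggles, each of which imposes a displacement jump $s\alpha+s^2\beta$ with one free parameter $s$. Nested chains interact through self-stresses that are almost invisible from the boundary, and these self-stresses enforce quadratic equations among the parameters. The use of thin walls follows [13]. The realization of algebraic relations by linkages goes back to Kempe [10] and was applied to ideal metamaterials by Milton [12].

Section 2 contains the model and the results. The bounds valid for all designs are proved in section 3. The toggle interface is introduced in section 4 and used for the optimum design in section 5. Section 6 contains concluding remarks, and the asymptotic analysis of the interface is carried out in Appendix A.

## 2. Problem formulation

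The metal $\Omega$ and the ceramic $\Omega^P$ are disjoint bounded Lipschitz domains in $\mathbb R^2$, bonded along $\Gamma$. The interface $\Gamma$, the output boundary $\Gamma^*$, and the clamped boundary $\Gamma_D$ are disjoint finite unions of arcs of $\partial\Omega$. Only $\Gamma_D$ may be empty. We set
$$\mathcal V=\{v\in H^1(\Omega;\mathbb R^2):v=0\text{ on }\Gamma_D\}.$$
A *smooth field* is an element of $C_c^\infty(\mathbb R^2;\mathbb R^2)$. Smooth fields vanishing on $\Gamma_D$ are dense in $\mathcal V$.

The design window is a simply connected Lipschitz domain $D\Subset\Omega$, and $\Omega_0=\Omega\setminus\overline D$ is the frame. A *design* is a connected Lipschitz domain $\omega$ with $\Omega_0\subset\omega\subset\Omega$. The letter $c$ denotes positive constants independent of the small parameter $\delta$.

### 2.1. The mechanical model

The ceramic obeys the linear laws of [1], with positive definite elastic and dielectric tensors $\mathsf A,\mathsf K$ and coupling tensor $\mathsf P$. The electrode $\Gamma$ is held at the voltage $V$. A second electrode, at positive distance from $\Gamma$, is grounded.

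Let $\varphi^0$ be the potential in the undeformed ceramic for $V=1$. Let $\varphi^w$ be the potential generated by a displacement $w$ for $V=0$. Elimination of the potential gives the stiffness form
$$a^P(w,w)=\int_{\Omega^P}\mathsf A\nabla^sw\cdot\nabla^sw+\mathsf K\nabla\varphi^w\cdot\nabla\varphi^w .$$
Denote by $w_v$ the extension of $v|_\Gamma$ that minimizes $a^P$, and attach a restoring spring $k>0$ to $\Gamma^*$. Up to a constant, the ceramic and the spring contribute the energy $\frac12b(v,v)-VL_1v$, where
$$b(v,v)=a^P(w_v,w_v)+k\int_{\Gamma^*}|v|^2,\qquad L_1v=-\int_{\Omega^P}\mathsf P\nabla\varphi^0\cdot\nabla^sw_v .\tag{2.1}$$
Both are continuous functions of the trace of $v$ in $H^{1/2}(\partial\Omega)$.

The stored energy $W$ of the metal is of class $C^2$ on $\{\det F>0\}$. We assume that
$$W(RFR')=W(F)\quad(R,R'\in SO(2)),\qquad W(I)=0,\qquad W(F)\ge c\,\mathrm{dist}^2(F,SO(2)),\tag{2.2}$$
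$$|D^2W(GF)[XF,XF]|\le c\,(1+W(F))|X|^2\qquad\text{for }|G-I|\le\tfrac12 .\tag{2.3}$$
Condition (2.3) is a multiplicative growth condition of the kind discussed in [2]. Both conditions hold for the neo-Hookean energy
$$\tfrac\mu2(|F|^2-2)-\mu\log\det F+\tfrac\lambda2(\det F-1)^2,\qquad\mu>0,\ \lambda\ge0.$$
The form $Q(X)=D^2W(I)[X,X]=CX^s\cdot X^s$ defines the isotropic Hooke tensor $C$.

The set $\mathcal Y$ of admissible deformations consists of the bi-Lipschitz maps $y:\overline\Omega\to\mathbb R^2$ with $\det\nabla y>0$ a.e. and $y=\mathrm{id}$ on $\Gamma_D$. They are defined in the holes as well, at no cost in energy. For a design voltage $\delta>0$ we always write $u=(y-\mathrm{id})/\delta$, and we put
$$E_\delta(\omega;y)=\frac1{\delta^2}\int_\omega W(\nabla y)+\frac12b(u,u).\tag{2.4}$$
At the voltage $V=t\delta$, $0\le t\le1$, the total energy divided by $\delta^2$ is $E_\delta-tL_1u$.

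Given designs $\omega_\delta$, we call $y_\delta\in\mathcal Y$ *asymptotic minimizers at level $t$* if $E_\delta(\omega_\delta;y_\delta)-tL_1u_\delta$ exceeds its infimum over $\mathcal Y$ by $o(1)$ as $\delta\to0$. Such families always exist, and exact minimizers are included whenever there are any.

### 2.2. The shape functional and the adjoint state

The stroke in a given direction $d^*$ is
$$L_2v=\int_{\Gamma^*}v\cdot d^* ,$$
which is the negative of the shape functional of [1]. We allow further continuous linear functionals $L_3,\dots,L_n$ on $H^{1/2}(\partial\Omega)$ and call $L=(L_1,\dots,L_n)$ the *ports*.

In the linear model a design has the bilinear form $a_\omega$ and the symmetric compliance matrix $G_\omega$ given by
$$a_\omega(v,v)=\int_\omega Q(\nabla v)+b(v,v),\qquad f\cdot G_\omega f=\sup_{v\in\mathcal V}\{2f\cdot Lv-a_\omega(v,v)\}.\tag{2.5}$$
Its stroke per unit voltage is $(G_\omega)_{12}$. For the solid and the emptied body we write
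$$G_1=G_\Omega,\qquad G_0=G_{\Omega_0},\qquad H=G_0-G_1 .\tag{2.6}$$

Let $u^{(i)}\in\mathcal V$ solve $a_\Omega(u^{(i)},\cdot)=L_i$. Thus $u^{(1)}$ and $u^{(2)}$ are the direct and adjoint states of the solid actuator. We assume that
$$\nabla^su^{(1)},\dots,\nabla^su^{(n)}\ \text{ are linearly independent in }L^2(D).\tag{2.7}$$
Then $L$ is onto and $G_1$ is positive definite. Testing (2.5) for $\Omega_0$ with $v=\sum f_iu^{(i)}$ gives $f\cdot Hf\ge\int_DQ(\nabla v)$, so $H$ is positive definite too.

The least linear energies of the emptied and the solid body under the constraint $Lv=\xi$ are
$$q_0(\xi)=\tfrac12\xi\cdot G_0^{-1}\xi,\qquad q_1(\xi)=\tfrac12\xi\cdot G_1^{-1}\xi .$$
Their nonlinear counterpart is the Steklov–Poincaré energy seen through the ports,
$$\Phi_\delta(\omega;\xi)=\inf\{E_\delta(\omega;y):y\in\mathcal Y,\ Lu=\xi\}.\tag{2.8}$$

### 2.3. The main results

**Theorem 2.1.** *Let $n=2$, assume (2.2), (2.3), and (2.7), and put*
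$$S_\Omega=(G_1)_{12},\qquad g=\tfrac12\Big(H_{12}+\sqrt{H_{11}H_{22}}\Big)>0 .$$

(i) *In the linear model, every design satisfies $(G_\omega)_{12}\le S_\Omega+g$.*

(ii) *For any designs $\omega_\delta$ and any asymptotic minimizers at level $1$,*
$$\limsup_{\delta\to0}L_2u_\delta\le S_\Omega+2g .$$

(iii) *For every $\eta>0$ there are designs $\omega_\delta$, with $O(\log^2\delta)$ holes and $|\Omega\setminus\omega_\delta|\to0$, and a continuous function $S$ on $[0,1]$ with*
$$S(0)=0,\qquad S(1)\ge S_\Omega+2g-\eta ,$$
*such that $L_2u_\delta\to S(t)$ for all asymptotic minimizers at level $t$. Moreover, for small $\delta$ there are paths $t\mapsto y^t_\delta\in\mathcal Y$, continuous in $W^{1,\infty}$ and starting at the identity, which are asymptotic minimizers at level $t$ uniformly in $t$ and satisfy $\sup_t\|\nabla y_\delta^t-I\|_\infty\to0$.*

Part (i) is the usual impedance matching bound and is included for comparison. The paths in (iii) show that the doubled gain does not require crossing an energy barrier of order $\delta^2$.

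**Theorem 2.2.** *Assume (2.2), (2.3), and (2.7). A function $\Phi:\mathbb R^n\to\mathbb R$ is the locally uniform limit of $\Phi_\delta(\omega_\delta;\cdot)$ for some designs $\omega_\delta$ if and only if*
$$q_0\le\Phi\le q_1\qquad\text{and}\qquad q_1-\Phi\ \text{ is convex}.\tag{2.9}$$
*In that case the designs can be chosen with $|\Omega\setminus\omega_\delta|\to0$.*

*Remark 2.3.* Let $D$ be a disk of radius $r$ centered at $\hat x$. The topological expansion of [1] gives
$$H_{ij}=r^2T_{ij}+o(r^2),\qquad T_{ij}=\mathbb P_0\,C\nabla^su^{(i)}(\hat x)\cdot\nabla^su^{(j)}(\hat x),$$
where $\mathbb P_0$ is the polarization tensor of a circular hole, taken positive definite. Removing the disk changes the stroke by $r^2T_{12}+o(r^2)$. By Theorem 2.1, with $\delta\to0$ first, the best perforation of the same disk gains
$$r^2\big(T_{12}+\sqrt{T_{11}T_{22}}\big)+o(r^2).$$
The coefficient is positive wherever the direct and adjoint strains are linearly independent, whatever the sign of the topological derivative.

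*Remark 2.4.* The frame can be made arbitrarily thin. Let $n=2$, let $\Omega$ be simply connected, and let $D$ increase to $\Omega$. Exchanging two suprema shows that $G_0$ increases to the matrix $G_*$ obtained from (2.5) with $b$ in place of $a_\omega$. This matrix is finite by (2.1). With $G_*$ in place of $G_0$, the proof of (i) applies to every distribution of strong and weak material in all of $\Omega$, which is the design class used in [1].

## 3. Bounds valid for all designs

### 3.1. Preliminaries

We use the rigidity estimate of Friesecke, James, and Müller [6]. For a bounded Lipschitz domain $O$ and $y\in H^1(O;\mathbb R^2)$ there is $R\in SO(2)$ with
$$\int_O|\nabla y-R|^2\le c\int_O\mathrm{dist}^2(\nabla y,SO(2)).\tag{3.1}$$
The constant is invariant under dilations and is uniform over uniformly bi-Lipschitz equivalent domains [7].

**Lemma 3.1.** *For every design, $\|u\|^2_{H^1(\Omega_0)}\le cE_\delta(\omega;y)$, with $c$ independent of $\omega$. Moreover, if $u_\delta\rightharpoonup u$ in $H^1(O)$ for an open set $O\subset\Omega$, then*
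$$\liminf_{\delta\to0}\frac1{\delta^2}\int_OW(I+\delta\nabla u_\delta)\ge\frac12\int_OQ(\nabla u).\tag{3.2}$$

*Proof.* By (3.1) and Poincaré's inequality, there is a rigid motion $\mathsf r$ with $\|y-\mathsf r\|^2_{H^1(\Omega_0)}\le c\delta^2E_\delta$. The trace theorem and the spring term give $\|\mathsf r-\mathrm{id}\|^2_{L^2(\Gamma^*)}\le c\delta^2E_\delta$. The map $\mathsf r-\mathrm{id}$ is complex affine, and $\|\cdot\|_{L^2(\Gamma^*)}$ is a norm on such maps. This proves the first assertion.

The second is standard [5]. Let $\chi_\delta$ be the indicator of $\{|\nabla u_\delta|\le\delta^{-1/2}\}$. Then $\chi_\delta\nabla u_\delta\rightharpoonup\nabla u$ in $L^2$, and Taylor's formula bounds the rescaled integral below by $\frac12\int_OQ(\chi_\delta\nabla u_\delta)-o(1)$. The convexity of $Q$ gives (3.2). ∎

### 3.2. Asymptotic semiconcavity

Parts of a design may undergo large rotations and displacements. The next lemma shows that they cannot rearrange themselves into anything stiffer than the solid body.

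**Lemma 3.2.** *Let $E_\delta(\omega_\delta;y_\delta)$ be bounded, and let $v_\delta\to v$ in a finite-dimensional space of smooth fields vanishing on $\Gamma_D$. Then $v_\delta\circ y_\delta\to v$ in $H^1(\Omega_0)$. For small $\delta$ and $|\theta|\le1$, the maps $y_{\delta,\theta}=y_\delta+\theta\delta\,v_\delta\circ y_\delta$ are admissible, and*
$$\frac{d^2}{d\theta^2}E_\delta(\omega_\delta;y_{\delta,\theta})\le a_\Omega(v,v)+o(1)\quad\text{uniformly in }\theta .$$

*Proof.* Lemma 3.1 gives $y_\delta\to\mathrm{id}$ in $H^1(\Omega_0)$, which implies the first assertion. Admissibility holds because $\mathrm{id}+\theta\delta v_\delta$ is an orientation-preserving diffeomorphism fixing $\Gamma_D$.

Put $F=\nabla y_\delta$ and $X=(\nabla v_\delta)\circ y_\delta$. The second derivative equals
$$\int_{\omega_\delta}D^2W\big((I+\theta\delta X)F\big)[XF,XF]+b(v_\delta\circ y_\delta,v_\delta\circ y_\delta),$$
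and the last term tends to $b(v,v)$.

The part of $\omega_\delta$ where $\mathrm{dist}(F,SO(2))>\sqrt\delta$ has measure $O(\delta)$. By (2.3) it contributes $O(\delta)$. Isotropy gives $D^2W(R)[XR,XR]=Q(X)$ for $R\in SO(2)$. Hence, on the rest of $\omega_\delta$, the integrand equals $\phi(y_\delta)\det F+o(1)$ uniformly, where $\phi=Q(\nabla v)\ge0$. Since $\det F>0$ in all of $\Omega$, the integral is at most
$$\int_\Omega\phi(y_\delta)\det\nabla y_\delta+o(1).$$

By the degree formula for Lipschitz maps, this integral depends only on $y_\delta|_{\partial\Omega}$. We may therefore replace $y_\delta$ by $\mathrm{id}+\delta\chi u_\delta$, where the cutoff $\chi$ equals $1$ near $\partial\Omega$ and $0$ near $\overline D$. These maps tend to the identity in $H^1(\Omega)$, so the integral tends to $\int_\Omega Q(\nabla v)$. ∎

**Proposition 3.3.** *Write $\Phi_\delta=\Phi_\delta(\omega_\delta;\cdot)$, and let $\xi_\delta\to\xi$. Then*
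$$q_0(\xi)-o(1)\le\Phi_\delta(\xi_\delta)\le q_1(\xi)+o(1).\tag{3.3}$$
*For fixed $\zeta\in\mathbb R^n$ and $0<\theta\le1$,*
$$\theta\,\Phi_\delta(\xi_\delta+\zeta)+\Phi_\delta(\xi_\delta-\theta\zeta)\le(1+\theta)\Phi_\delta(\xi_\delta)+\theta(1+\theta)q_1(\zeta)+o(1).\tag{3.4}$$

*Proof.* The lower bound in (3.3) follows from Lemma 3.1 with $O=\Omega_0$. Fix smooth $v^1,\dots,v^n\in\mathcal V$ with $Lv^i=e_i$. Correcting by these fields shows that smooth fields are dense in each affine space $\{v\in\mathcal V:Lv=\xi\}$. The upper bound follows by testing with $\mathrm{id}+\delta v$, for smooth $v$ corrected to have the port values $\xi_\delta$.

For (3.4), take $y_\delta$ with $Lu_\delta=\xi_\delta$ and energy $\Phi_\delta(\xi_\delta)+o(1)$. Take a smooth $v\in\mathcal V$ with $Lv=\zeta$. Since $L(v^i\circ y_\delta)\to e_i$, there are fields $v_\delta\to v$ in $v+\mathrm{span}\{v^i\}$ with $L(v_\delta\circ y_\delta)=\zeta$.

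Let $f(\theta)=E_\delta(\omega_\delta;y_{\delta,\theta})$. Lemma 3.2 and Taylor's formula give
$$\theta f(1)+f(-\theta)\le(1+\theta)f(0)+\tfrac12\theta(1+\theta)a_\Omega(v,v)+o(1).$$
Now let $\frac12a_\Omega(v,v)$ decrease to $q_1(\zeta)$. ∎

*Proof of necessity in Theorem 2.2.* By (3.3), $q_0\le\Phi\le q_1$. By (3.4) with $\theta=1$, the function $q_1-\Phi$ is midpoint convex. It is locally bounded and hence convex. ∎

### 3.3. Upper bounds for the stroke

*Proof of Theorem 2.1(i).* By (2.5), the matrix $X=G_\omega-G_1$ satisfies $0\le X\le H$. For $f=(r,1/r)$ we obtain $4X_{12}\le f\cdot Xf\le f\cdot Hf$. The minimum of the right-hand side over $r>0$ is $4g$. ∎

*Proof of Theorem 2.1(ii).* Put $\Pi_\delta(\xi)=\Phi_\delta(\xi)-\xi_1$ and $m_\delta=\inf\Pi_\delta$. By (3.3) at $\xi=G_1e_1$,
$$m_\delta\le-\tfrac12(G_1)_{11}+o(1).$$
Lemma 3.1 shows that $\xi_\delta=Lu_\delta$ is bounded. Let $\xi$ be its limit along a subsequence.

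We have $\Pi_\delta(\xi_\delta)=m_\delta+o(1)$ and $\Pi_\delta(\xi_\delta-\theta\zeta)\ge m_\delta$. Inequality (3.4) also holds for $\Pi_\delta$, so
$$\Pi_\delta(\xi_\delta+\zeta)\le m_\delta+(1+\theta)q_1(\zeta)+o(1).$$
Use (3.3) on the left, let $\delta\to0$, and then let $\theta\to0$. With $\xi'=\xi-G_0e_1$, the result is
$$q_0(\xi'+\zeta)-q_1(\zeta)\le\tfrac12H_{11}\qquad\text{for all }\zeta .$$

Choose $\zeta=G_1H^{-1}\xi'$, so that $\xi'+\zeta=G_0H^{-1}\xi'$. This gives $\xi'\cdot H^{-1}\xi'\le H_{11}$. By the Cauchy–Schwarz inequality, $\xi'_2\le\sqrt{H_{11}H_{22}}$. Therefore
$$\xi_2\le(G_0)_{12}+\sqrt{H_{11}H_{22}}=S_\Omega+2g .\qquad∎$$

## 4. The toggle interface

Let $D\Supset U_1\Supset\dots\Supset U_m$ be smooth Jordan domains with boundaries $\Sigma_l$. Let $\alpha_l,\beta_l$ be smooth fields such that, at every point of $\Sigma_l$, the vector $\beta_l$ is a positive multiple of the outer normal. Put
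$$z_l(s)=s\alpha_l+s^2\beta_l,\qquad s\in\mathbb R .$$
Along each curve we build a structure that forces the inner trace minus the outer trace of the displacement to equal $z_l(s_l)$ for some $s_l$.

### 4.1. The perturbed domain

We describe one interface and omit the index $l$. Let $\nu$ and $\tau$ be the outer normal and the unit tangent of $\Sigma$. Set
$$N=\lceil\log^2\delta\rceil,\quad\varepsilon=\frac{|\Sigma|}N,\quad h=\frac\delta{|\log\delta|},\quad\kappa=\frac18\min_\Sigma|\beta|,\quad\rho=\sqrt{\kappa\varepsilon\delta}.\tag{4.1}$$
First remove the channel
$$\{x+r\nu(x):x\in\Sigma,\ |r|\le\kappa\varepsilon/|\beta(x)|\}.$$

Take consecutive equally spaced points $x_1,\dots,x_N$ on $\Sigma$. At $x_i$ define the orthonormal pair
$$d_i=\frac{\nu+(-1)^i\tau}{\sqrt2},\qquad d_i'=\frac{\tau-(-1)^i\nu}{\sqrt2}.$$
The line through $x_i$ in the direction $d_i$ leaves the channel at an inner *anchor* $X_i^-=x_i-\ell_i^-d_i$ and an outer anchor $X_i^+=x_i+\ell_i^+d_i$, where
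$$\ell_i^\pm=\frac{\sqrt2\,\kappa\varepsilon}{|\beta(x_i)|}\,(1+O(\varepsilon)).\tag{4.2}$$
The *knee* is the point
$$X_i=x_i+o_id_i',\qquad o_i=\rho\,\frac{\alpha(x_i)\cdot d_i}{\sqrt2\,|\beta(x_i)|}.\tag{4.3}$$
Anchors and knees are called *nodes*. The segments $X_i^-X_i$ and $X_iX_i^+$ form an almost straight toggle. The segments $X_iX_{i+1}$, $1\le i<N$, couple neighboring toggles.

Put back the material in the open rhombi that have these segments as long diagonals. Their common tip angle is independent of $\delta$. It is chosen so small that the rhombi lie in the channel and touch each other and the channel walls only at nodes, with angular gaps bounded below. Finally, put back the open disk of radius $h$ around every node. These disks are the hinges.

Doing this for every $l$ gives, for small $\delta$, a design $\omega_\delta$ with $m(2N-1)$ holes of total area $O(\varepsilon)$.

### 4.2. The limit energy

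For $v\in\mathcal V$, $\Theta\in L^2(\Omega;\mathbb R^{2\times2})$, and $s\in\mathbb R^m$, define
$$\mathcal F(v;\Theta)=\frac12\int_\Omega Q(\nabla v+\Theta)+\frac12b(v,v),\qquad\Theta(s)=\sum_{l=1}^m\chi_{U_l}\nabla z_l(s_l).\tag{4.4}$$
Thus $\mathcal F(v;\Theta(s))$ is the linear energy of the discontinuous displacement $v+\sum_l\chi_{U_l}z_l(s_l)$.

**Theorem 4.1.** *The designs of section 4.1 have the following properties.*

(a) *If $E_\delta(\omega_\delta;y_\delta)$ is bounded along a sequence $\delta\to0$, then there are $v\in\mathcal V$, $s\in\mathbb R^m$, and a subsequence along which*
$$Lu_\delta\to Lv,\qquad\liminf E_\delta(\omega_\delta;y_\delta)\ge\mathcal F(v;\Theta(s)).$$

(b) *Let $(v,s)$ range over a ball centered at the origin of $\mathcal X\times\mathbb R^m$, where $\mathcal X\subset\mathcal V$ is a finite-dimensional space of smooth fields. For small $\delta$ there are $y_\delta^{v,s}\in\mathcal Y$, continuous in $(v,s)$ with values in $W^{1,\infty}$, such that $y_\delta^{0,0}=\mathrm{id}$ and $y_\delta^{v,s}=\mathrm{id}+\delta v$ on $\partial\Omega$. Uniformly in $(v,s)$,*
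$$E_\delta(\omega_\delta;y_\delta^{v,s})\le\mathcal F(v;\Theta(s))+o(1),\qquad\|\nabla y_\delta^{v,s}-I\|_\infty=o(1).$$

*Proof.* See Appendix A. ∎

## 5. Optimum design

### 5.1. Visible and hidden jumps

Let $v_\Theta$ minimize $\mathcal F(\cdot;\Theta)$ over $\mathcal V$. Define
$$Z\Theta=Lv_\Theta,\qquad\mathcal N(\Theta,\Theta)=2\mathcal F(v_\Theta;\Theta).$$
Then $Z$ is a continuous linear map and $\mathcal N$ is a continuous nonnegative symmetric form on $L^2$. Completing the square gives
$$\min_{Lv=\xi}\mathcal F(v;\Theta)=q_1(\xi-Z\Theta)+\tfrac12\mathcal N(\Theta,\Theta).\tag{5.1}$$

Let $U\Subset D$ be a smooth Jordan domain with boundary $\Sigma$. For $\Theta=\chi_U\nabla z$ we write $Zz$ and $\mathcal N(z,z)$. These depend only on the trace of $z$ on $\Sigma$, since a field in $H_0^1(U)$ can be absorbed into $v$. They are continuous on $H^{1/2}(\Sigma)$.

**Lemma 5.1.** *Let $J\in\mathbb N$ and $\eta>0$. There are such a domain $U$, a linear map $\zeta\mapsto\alpha(\zeta)$ from $\mathbb R^n$ into the smooth fields, and smooth fields $\psi_1,\dots,\psi_J$ that are pointwise positive multiples of $\nu$ on $\Sigma$, with the following property. For $|\zeta|\le1$, each of*
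$$Z\alpha(\zeta)-\zeta,\quad\mathcal N(\alpha(\zeta),\alpha(\zeta))-\zeta\cdot H^{-1}\zeta,\quad Z\psi_j,\quad\mathcal N(\alpha(\zeta),\psi_j),\quad\mathcal N(\psi_j,\psi_{j'})\ \ (j\ne j')$$
*has modulus at most $\eta$, and $\mathcal N(\psi_j,\psi_j)=1$.*

*Proof.* Put $H_U=G_{\Omega\setminus\overline U}-G_1$. The Riemann mapping theorem provides an increasing exhaustion of $D$ by smooth Jordan domains. Along it $H_U\to H$, by exchanging the suprema over $U$ and $v$ in (2.5).

Maximize $2f\cdot Lv-2\mathcal F(v;\chi_U\nabla z)$ over $v$ and $z$ in both orders. For fixed $v$, the choice $z=-v$ removes the energy in $U$. For fixed $z$, we use (5.1). It follows that
$$\max_z\{2f\cdot Zz-\mathcal N(z,z)\}=f\cdot H_Uf .$$
A maximizer $z_f$ is minus the trace of the state of the body with the hole $U$, and it is linear in $f$. It satisfies $\mathcal N(z_f,z)=f\cdot Zz$ for all $z$. Consequently $\mathcal N(z_f,z_f)=f\cdot H_Uf$ and, by polarization, $Zz_f=H_Uf$. Take $U$ large enough, put $f=H^{-1}\zeta$, and approximate by smooth fields on a basis of $\mathbb R^n$. This gives $\alpha$.

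Next we claim that
$$\|z\|^2_{H^{1/2}(\Sigma)}\le c\big(\mathcal N(z,z)+\|z\|^2_{L^2(\Sigma)}\big).\tag{5.2}$$
Let $v=v_\Theta$ with $\Theta=\chi_U\nabla z$. Korn's inequality outside $U$ and the spring term give $\|v\|^2_{H^{1/2}(\Sigma)}\le c\,\mathcal N(z,z)$. Korn's inequality in $U$ gives the same bound for $v+z-r$, for some infinitesimal rigid displacement $r$. Hence it holds for $z-r$. All norms are equivalent on the rigid displacements, and (5.2) follows.

Let $\varsigma$ denote arc length. The fields
$$\big(2+\sin(2\pi i\varsigma/|\Sigma|)\big)\nu,\qquad i=1,2,\dots,$$
are bounded in $L^2(\Sigma)$, while their $H^{1/2}$ norms tend to infinity. Normalize them so that $\mathcal N=1$. By (5.2), the normalized fields tend to zero in $L^2$ and are bounded in $H^{1/2}$. Hence they tend to zero weakly in $H^{1/2}$. Choose $\psi_1,\dots,\psi_J$ successively and far enough along this sequence. ∎

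### 5.2. Realization of quadratic constraints

Let $R=(R_1,\dots,R_J)$ have the form
$$R_j(s)=\sum_{l=1}^m(A_{jl}s_l+B_{jl}s_l^2),\qquad B_{jl}\ge0,\qquad\sum_jB_{jl}>0\ \text{ for every }l .\tag{5.3}$$
Summing over $j$ gives $|s|^2\le c(1+|R(s)|)$. Hence $\mathcal S=\{R=0\}$ is compact, and it contains $0$. For a linear map $M:\mathbb R^m\to\mathbb R^n$ and $\gamma\in\mathbb R^m$, put
$$\Psi(\xi,s)=q_1(\xi-Ms)+\tfrac12Ms\cdot H^{-1}Ms+\tfrac12(\gamma\cdot s)^2,\qquad\Phi(\xi)=\min_{s\in\mathcal S}\Psi(\xi,s).\tag{5.4}$$

**Proposition 5.2.** *There are designs $\omega_\delta$ with $m$ toggle interfaces such that $|\Omega\setminus\omega_\delta|\to0$ and $\Phi_\delta(\omega_\delta;\cdot)\to\Phi$ locally uniformly.*

*Moreover, for $\xi$ in any fixed ball centered at $0$, $s\in\mathcal S$, and small $\delta$, there are deformations $y_\delta^{\xi,s}\in\mathcal Y$ with port values $\xi$. They are continuous in $(\xi,s)$ with values in $W^{1,\infty}$, they satisfy $y^{0,0}_\delta=\mathrm{id}$, and, uniformly,*
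$$E_\delta(\omega_\delta;y_\delta^{\xi,s})\le\Psi(\xi,s)+o(1),\qquad\|\nabla y_\delta^{\xi,s}-I\|_\infty=o(1).$$

*Proof.* It suffices to find, for each $\eta>0$, a construction for which all errors are at most $3\eta$ when $|\xi|\le1/\eta$ and $\delta$ is small. We then let $\eta$ tend to zero slowly enough with $\delta$.

*Step 1: penalization.* Put $\Psi_\Lambda=\Psi+\frac12\Lambda^2|R|^2$. As $\Lambda\to\infty$, the continuous functions $\min_{s\in\mathbb R^m}\Psi_\Lambda(\cdot,s)$ increase to the continuous function $\Phi$. By Dini's theorem we can fix $\Lambda\ge1$ so that the difference is at most $\eta$ for $|\xi|\le1/\eta$. We also have
$$1+|\xi|^2+|s|^4\le c\,(1+\Psi_\Lambda(\xi,s)).\tag{5.5}$$

*Step 2: choice of the jumps.* Apply Lemma 5.1 with $J+1$ hidden fields $\psi_0,\dots,\psi_J$, and consider
$$\alpha(Ms)+(\gamma\cdot s)\psi_0+\Lambda\sum_{j=1}^JR_j(s)\psi_j=\sum_{l=1}^m(s_l\alpha_l+s_l^2\beta_l).\tag{5.6}$$
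Here $\beta_l=\Lambda\sum_jB_{jl}\psi_j$ is a positive multiple of $\nu$ on $\Sigma$.

Extend the $\psi_j$ so that they are constant along normals near $\Sigma$. Let $\Sigma_1,\dots,\Sigma_m$ be distinct inner parallel curves of $\Sigma$. The data $U_l,\alpha_l,\beta_l$ then satisfy the assumptions of section 4. As the curves approach $\Sigma$, the fields $\chi_{U_l}\nabla\alpha_l$ and $\chi_{U_l}\nabla\beta_l$ converge in $L^2$ to the corresponding fields with $\chi_U$.

Put $\widetilde\Psi(\xi,s)=\min_{Lv=\xi}\mathcal F(v;\Theta(s))$. By (5.1), this is a quadratic form in the variables $\xi$, $s_l$, and $s_l^2$. By (5.6) and Lemma 5.1, its coefficients can be made arbitrarily close to those of $\Psi_\Lambda$. In view of (5.5), for any $\eta'>0$ we can arrange that
$$|\widetilde\Psi-\Psi_\Lambda|\le\eta'(1+\Psi_\Lambda)\quad\text{on }\mathbb R^n\times\mathbb R^m .$$
For small $\eta'$ and $|\xi|\le1/\eta$, this gives
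$$\inf_{s\in\mathbb R^m}\widetilde\Psi(\xi,s)\ge\Phi(\xi)-2\eta,\qquad\widetilde\Psi(\xi,s)\le\Psi(\xi,s)+\eta\quad(s\in\mathcal S).\tag{5.7}$$

*Step 3: the small-voltage limit.* By Theorem 4.1(a) and (5.7), $\liminf\Phi_\delta(\xi_\delta)\ge\Phi(\xi)-2\eta$ whenever $\xi_\delta\to\xi$ in the ball $|\xi|\le1/\eta$. By compactness, $\Phi_\delta\ge\Phi-3\eta$ on this ball for small $\delta$.

The minimizer $v$ in the definition of $\widetilde\Psi$ is linear in $\xi$, $s_l$, and $s_l^2$. Approximate its finitely many coefficient fields by smooth fields with the same port values, so that the energy increases by at most $\eta$ for $|\xi|\le1/\eta$ and $s\in\mathcal S$. Theorem 4.1(b) now gives the required deformations. Minimizing their energy over $\mathcal S$ gives $\Phi_\delta\le\Phi+3\eta$. ∎

### 5.3. Attainability of the bounds

*Proof of Theorem 2.1(iii).* Take $m=2$, $M=H^{1/2}$, and $\gamma=0$. The vectors $f=Me_1$ and $f'=Me_2$ are linearly independent. For small $\eta'>0$, put
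$$\bar s=f-\eta'f',\qquad R(s)=|s|^2-2\bar s\cdot s .$$
Then $\mathcal S$ is the circle through $0$ with center $\bar s$. For $s\in\mathcal S$,
$$\Psi(\xi,s)-t\xi_1=q_1(\xi-Ms-tG_1e_1)-\tfrac12t^2(G_1)_{11}-(tf-\bar s)\cdot s .$$
The vector $tf-\bar s=(t-1)f+\eta'f'$ never vanishes. The unique minimizer is therefore
$$s(t)=\bar s+|\bar s|\,\frac{tf-\bar s}{|tf-\bar s|},\qquad\xi(t)=Ms(t)+tG_1e_1 .$$
It is continuous in $t$ and vanishes at $t=0$. Set $S(t)=\xi_2(t)$. Then
$$S(1)=S_\Omega+f'\cdot\bar s+|f'||\bar s|\ \longrightarrow\ S_\Omega+H_{12}+\sqrt{H_{11}H_{22}}\qquad\text{as }\eta'\to0 .$$
Fix $\eta'$ so that $S(1)\ge S_\Omega+2g-\eta$.

Take the designs of Proposition 5.2, which have $4N-2$ holes. By Lemma 3.1, $\Phi_\delta(\xi)\ge c|\xi|^2$. Thus the minimization of $\Phi_\delta(\xi)-t\xi_1$ takes place in a ball independent of $\delta$ and $t\in[0,1]$. The infima converge uniformly in $t$, and all asymptotic minimizers at level $t$ satisfy $Lu_\delta\to\xi(t)$. The paths $y_\delta^t=y_\delta^{\xi(t),s(t)}$ have the remaining properties. ∎

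*Proof of sufficiency in Theorem 2.2.* Let $\Phi$ satisfy (2.9), and let $(\xi^l)$ be dense in $\mathbb R^n$. A supporting affine function of $q_1-\Phi$ at $\xi^l$ gives $\zeta_l\in\mathbb R^n$ and $\mu_l\in\mathbb R$ with
$$\Phi\le q_1(\cdot-\zeta_l)+\mu_l,\qquad\text{with equality at }\xi^l .$$
Evaluate this at $G_0H^{-1}\zeta_l$ and use $\Phi\ge q_0$. We obtain $\mu_l\ge\frac12\zeta_l\cdot H^{-1}\zeta_l$, so that
$$\mu_l=\tfrac12\zeta_l\cdot H^{-1}\zeta_l+\tfrac12\gamma_l^2\quad\text{for some }\gamma_l .$$
Subgradients of a finite convex function are locally bounded. Hence
$$\Phi^{(m)}=\min\Big\{q_1,\ \min_{1\le l\le m}\big(q_1(\cdot-\zeta_l)+\mu_l\big)\Big\}\longrightarrow\Phi\quad\text{locally uniformly}.$$

Each $\Phi^{(m)}$ has the form (5.4). Indeed, take the variables $s_0,\dots,s_m$ and the constraints
$$s_l^2-s_l=0\quad(0\le l\le m),\qquad s_0-\sum_{l\ge1}s_l=0 .$$
They are of type (5.3), and they say that $(s_1,\dots,s_m)$ is zero or a coordinate vector. Put $Ms=\sum_{l\ge1}s_l\zeta_l$ and $\gamma\cdot s=\sum_{l\ge1}\gamma_ls_l$. Proposition 5.2 realizes $\Phi^{(m)}$. It remains to let $m\to\infty$ slowly enough as $\delta\to0$. ∎

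## 6. Conclusions

Smallness of the actuation justifies the linear model for a fixed layout, but not for optimization over layouts. Under assumption (2.7), the best small-voltage gain in the plane hyperelastic model is $2g$, whereas no linear design gains more than $g$. Two thin chains of toggles suffice to approach $2g$, along deformations whose strains and rotations are uniformly small. The only restrictions on the limiting energy at finitely many ports are those in (2.9).

The results concern asymptotic global minimizers, and we make no claim about all local minimizers or about dynamics. The designs have hinges of radius $\delta/|\log\delta|$ and are meant to establish the bound, not to be manufactured. It remains open how much of the factor two survives a prescribed minimum feature size.

## Appendix A. Proof of Theorem 4.1

We write $\tilde O(\delta^a)$ for a quantity bounded by $c\,\delta^a|\log\delta|^c$, uniformly in the node index. This notation absorbs fixed powers of $N$ and $\varepsilon$.

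A sequence $(f_i)_{i=1}^N$ is identified with the step function equal to $f_i$ on the arc from $x_i$ to $x_{i+1}$, where $x_{N+1}=x_1$. Thus $\|f\|^2_{L^2(\Sigma)}=\varepsilon\sum_i|f_i|^2$.

### A.1. Kinematics of the chain

Let $t_i$ be the unit vector from $X_i$ to $X_{i+1}$, and let $\vartheta_i$ be the polar angle of $\tau(x_i)$. Since $o_i=\tilde O(\delta^{1/2})$, the polar angle of $t_i$ is $\frac12(\vartheta_i+\vartheta_{i+1})+O(\varepsilon^2)$. The polar angles of $d_i'$ and $d_{i+1}'$ are $\vartheta_i\pm\pi/4$ and $\vartheta_{i+1}\mp\pi/4$. The angles that these two vectors make with $t_i$ are therefore opposite up to $O(\varepsilon^2)$, and
$$t_i\cdot d_{i+1}'=t_i\cdot d_i'+O(\varepsilon^2)=2^{-1/2}+O(\varepsilon).$$
Define $\lambda_1=1$ and $\lambda_{i+1}\,t_i\cdot d_{i+1}'=\lambda_i\,t_i\cdot d_i'$. Since $N\varepsilon=|\Sigma|$,
$$\lambda_i=1+O(\varepsilon).\tag{A.1}$$

Assign a displacement $w(X)$ to each node. The elongation of a segment $XX'$ is
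$$|X+w(X)-X'-w(X')|-|X-X'| .$$
Denote it by $\Delta_i^\pm$ for $X_iX_i^\pm$ and by $\Delta_i^0$ for $X_iX_{i+1}$. Write $w_i^\pm=w(X_i^\pm)$ and $w(X_i)=p_id_i'+r_id_i$. If
$$w_i^\pm=\tilde O(\delta),\qquad r_i=\tilde O(\delta),\qquad p_i=\tilde O(\delta^{1/2}),\tag{A.2}$$
then Taylor's formula for the length gives
$$\Delta_i^\pm=\pm(w_i^\pm\cdot d_i-r_i)+\frac{p_i^2+2o_ip_i}{2\ell_i^\pm}+\tilde O(\delta^{3/2}),\tag{A.3}$$
$$\Delta_i^0=t_i\cdot\big(w(X_{i+1})-w(X_i)\big)+\frac{\big(t_i^\perp\cdot(p_{i+1}d_{i+1}'-p_id_i')\big)^2}{2|X_{i+1}-X_i|}+\tilde O(\delta^{3/2}).\tag{A.4}$$

By (4.1)–(4.3),
$$\rho^2\Big(\frac1{2\ell_i^-}+\frac1{2\ell_i^+}\Big)=\delta\,\beta(x_i)\cdot d_i\,(1+O(\varepsilon)),\qquad\frac{2o_i}\rho=\frac{\alpha(x_i)\cdot d_i}{\beta(x_i)\cdot d_i}.$$
Suppose, in addition to (A.2), that $p_i=\lambda_i\rho s+\tilde O(\delta)$ with $s=\tilde O(1)$. Adding the two formulas (A.3) and using (A.1), we obtain
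$$\Delta_i^-+\Delta_i^+=\big(\delta\,z(s)(x_i)-w_i^-+w_i^+\big)\cdot d_i+O\big(\varepsilon\delta(1+s^2)\big).\tag{A.5}$$

### A.2. Proof of part (a)

Write $y=y_\delta$, and let $w(X)$ be the mean of $y-\mathrm{id}$ over the hinge $B_h(X)$. We pass to subsequences without further mention.

*Step 1: the elongations are small.* Let $K\subset\omega_\delta$ be a circular sector with vertex at a node $X$, fixed opening, and radius comparable to $\varepsilon$. Denote the mean over $K$ by $\langle\cdot\rangle_K$. For every rigid motion $\mathsf r$,
$$\big|X+w(X)-\mathsf r(X)-\langle y-\mathsf r\rangle_K\big|^2\le c\Big(h^2+\int_{B_h(X)}W(\nabla y)+|\log\delta|\int_K|\nabla(y-\mathsf r)|^2\Big).\tag{A.6}$$

Indeed, $X+w(X)-\mathsf r(X)$ is the mean of $y-\mathsf r$ over $B_h(X)$. Compare it with the mean over $K\cap B_h(X)$, using Poincaré's inequality and $|\nabla(y-\mathsf r)|^2\le c(1+W(\nabla y))$. Then pass to the mean over $K$ through $O(|\log\delta|)$ dyadic annular sectors. The squared difference of two successive means is bounded by a constant times the Dirichlet integral over those two annular sectors. The Cauchy–Schwarz inequality gives (A.6).

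On a rhombus $T$, (3.1) and Poincaré's inequality provide a rigid motion $\mathsf r$ with
$$\varepsilon^{-2}\int_T|y-\mathsf r|^2+\int_T|\nabla(y-\mathsf r)|^2\le c\int_TW(\nabla y).$$
Apply (A.6) at both tips, note that $\mathsf r$ preserves distances, and sum over the rhombi. The sum of all squared elongations is at most $c(Nh^2+\delta^2|\log\delta|)\le c\,\delta^2|\log\delta|$. Since $\varepsilon|\log\delta|\to0$,
$$\Delta_i^\pm,\ \Delta_i^0=\tilde O(\delta),\qquad\|\Delta^\pm\|_{L^2(\Sigma)}=o(\delta).\tag{A.7}$$

*Step 2: the anchors follow the bulk.* Removing the channels splits $\Omega$ into $m+1$ bulk pieces. Each is the image of a component of $\Omega\setminus\bigcup_l\Sigma_l$ under a diffeomorphism that moves points along normals, is $O(\varepsilon)$-close to the identity in $C^1$, and equals the identity outside $D$.

By (3.1), on each piece $y=\mathsf r_\delta+\delta\hat u_\delta$, where $\mathsf r_\delta$ is a rigid motion and the pullback of $\hat u_\delta$ is bounded in $H^1$. Let $\hat u$ be its weak limit. For the anchors $Y_i$ of one interface that lie on this piece, we claim that
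$$\delta^{-1}\big(w(Y_i)+Y_i-\mathsf r_\delta(Y_i)\big)\to\hat u\quad\text{in }L^2(\Sigma).\tag{A.8}$$

To see this, apply (A.6) in disjoint sectors of the piece with vertices $Y_i$. The scaled trace and Poincaré inequalities compare the mean of $\hat u_\delta$ over each sector with its mean over the adjacent boundary arc. The squares of all these errors sum to $O(|\log\delta|)$, so the errors tend to zero in $L^2(\Sigma)$. Finally, the traces converge strongly in $L^2(\Sigma)$, and so do their averages over the arcs. This proves (A.8).

*Step 3: the bulk pieces stay in place.* We show that $\mathsf r_\delta-\mathrm{id}=O(\delta)$ on every piece, so that we may take $\mathsf r_\delta=\mathrm{id}$. For the outermost piece this follows from Lemma 3.1. Suppose that it holds on the piece just outside an interface $\Sigma$, and let $\mathsf r_\delta$ belong to the piece just inside.

The two undeformed bars of a toggle have total length $\ell_i^-+\ell_i^++O(\delta)$. The triangle inequality therefore gives
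$$(w_i^--w_i^+)\cdot d_i\ge-c\delta-|\Delta_i^-|-|\Delta_i^+| .$$
By (A.7) and (A.8), it follows that $(\mathsf r_\delta-\mathrm{id})(X_i^-)\cdot d_i\ge-\delta f_i$, with $(f_i)$ bounded in $L^2(\Sigma)$.

Suppose that $\|\mathsf r_\delta-\mathrm{id}\|/\delta\to\infty$, in any norm on affine maps. The normalized maps $(\mathsf r_\delta-\mathrm{id})/\|\mathsf r_\delta-\mathrm{id}\|$ converge to an affine map $\mathsf m\ne0$. A rotation has trace at most $2$, so $\operatorname{div}\mathsf m\le0$. The even and odd indices give $\mathsf m\cdot(\nu\pm\tau)\ge0$, that is,
$$\mathsf m\cdot\nu\ge|\mathsf m\cdot\tau|\quad\text{on }\Sigma .$$
But $\int_\Sigma\mathsf m\cdot\nu\le0$ by the divergence theorem. Hence $\mathsf m$ vanishes on $\Sigma$, and so everywhere. This contradiction completes the induction.

Thus $u_\delta$ has a weak $H^1$ limit $u$ on all pieces. Moreover, $w^-/\delta$ and $w^+/\delta$ converge in $L^2(\Sigma)$ to its inner and outer traces $u^-$ and $u^+$. In particular, $w_i^\pm=\tilde O(\delta)$.

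*Step 4: the jump condition.* By (A.7), the deformed knee lies within distance $\ell_i^\pm+\tilde O(\delta)$ of $X_i^\pm$. In other words,
$$(\ell_i^\pm\mp r_i)^2+(o_i+p_i)^2\le\big(\ell_i^\pm+\tilde O(\delta)\big)^2 .$$
These two inequalities give first $r_i=\tilde O(\delta)$ and then $p_i=\tilde O(\delta^{1/2})$. So (A.2) holds.

Now (A.4) and (A.7) yield $p_{i+1}/\lambda_{i+1}-p_i/\lambda_i=\tilde O(\delta)$. Summing, we find
$$p_i=\lambda_i\rho s_\delta+\tilde O(\delta),\qquad s_\delta=p_1/\rho=\tilde O(1),$$
so (A.5) applies. Divide it by $\delta$. The terms $\Delta^\pm/\delta$ and $w^\pm/\delta$ are bounded in $L^2(\Sigma)$, and $\beta(x_i)\cdot d_i\ge c>0$. Hence $s_\delta$ is bounded, and we may assume that $s_\delta\to s$.

Put $\Xi=u^--u^+-z(s)$. Then (A.5) and (A.7) show that $\Xi\cdot d_i\to0$ in $L^2(\Sigma)$. The indicator of the even arcs converges weak-$*$ to $\frac12$, so
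$$\|\Xi\cdot d_i\|^2_{L^2(\Sigma)}\to\frac14\int_\Sigma|\Xi\cdot(\nu+\tau)|^2+|\Xi\cdot(\nu-\tau)|^2=\frac12\int_\Sigma|\Xi|^2 .$$
Therefore $\Xi=0$.

This holds on every interface, so $v=u-\sum_l\chi_{U_l}z_l(s_l)$ belongs to $\mathcal V$, and $Lu_\delta\to Lv$. Apply (3.2) away from the curves $\Sigma_l$, exhaust the pieces, and use the weak lower semicontinuity of $b$. This proves (a). ∎

### A.3. Proof of part (b)

On the closed bulk pieces set
$$w=\delta\Big(v+\sum_l\chi_{U_l}z_l(s_l)\Big).$$
Consider one interface with parameter $s$. Its anchors satisfy
$$w_i^--w_i^+=\delta\,z(s)(x_i)+O(\varepsilon\delta).\tag{A.9}$$

Put $\bar p_i=\lambda_i\rho s$, and prescribe the displacements of the knees by
$$r_i=w_i^-\cdot d_i-\frac{\bar p_i^2+2o_i\bar p_i}{2\ell_i^-},\qquad p_i=\bar p_i+\pi_i .$$
Here $\pi_1=0$, and $\pi_{i+1}$ is determined recursively by the linear equation
$$t_i\cdot\big(w(X_{i+1})-w(X_i)\big)+\frac{\big(t_i^\perp\cdot(\bar p_{i+1}d_{i+1}'-\bar p_id_i')\big)^2}{2|X_{i+1}-X_i|}=0 .$$
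The terms linear in $\bar p$ along $d_i'$ and $d_{i+1}'$ cancel by the definition of $\lambda_i$, and $r_i=O(\delta)$. Thus $\pi_{i+1}/\lambda_{i+1}-\pi_i/\lambda_i=\tilde O(\delta)$, and hence $\pi_i=\tilde O(\delta)$. Formulas (A.3)–(A.5) and (A.9) now give
$$\Delta_i^-,\ \Delta_i^0=\tilde O(\delta^{3/2}),\qquad\Delta_i^+=O(\varepsilon\delta).$$

On each rhombus, let $w$ be the complex affine map with the prescribed values at the tips. Then $I+\nabla w$ is a rotation multiplied by $1+O(\delta)$. The rhombi have total area $O(\varepsilon)$, so they store the energy $O(\varepsilon\delta^2)$.

We have now defined $w$ on the closed union $\mathcal K$ of the bulk pieces and the rhombi. Its supremum norm and its Lipschitz constant on each part are $\tilde O(\delta^{1/2})$. Consider points $x,x'$ in different parts. Either $|x-x'|\ge c\varepsilon$, or the parts share a node $X$ and the angular gaps give $|x-X|+|x'-X|\le c|x-x'|$. In both cases $|w(x)-w(x')|\le\tilde O(\delta^{1/2})|x-x'|$.

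Whitney's operator extends bounded Lipschitz functions from a closed set to $\mathbb R^2$. It is linear, and its norm is bounded independently of the set [18, Chap. VI, Thm. 3]. Use it to extend $w$ from $\mathcal K$, and set $y_\delta^{v,s}=\mathrm{id}+w$. Then
$$\|\nabla y_\delta^{v,s}-I\|_\infty=\tilde O(\delta^{1/2}),$$
so this map is bi-Lipschitz and orientation preserving for small $\delta$. It has the required boundary values, depends polynomially on $(v,s)$, and equals the identity at $(0,0)$.

The hinges store the energy $Nh^2\,\tilde O(\delta)=o(\delta^2)$. On the bulk pieces, Taylor's formula bounds the rescaled energy, including the term $\frac12b(v,v)$, by $\mathcal F(v;\Theta(s))+o(1)$. All estimates are uniform for bounded $(v,s)$. ∎
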